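# Group Orthogonal Matching Pursuit for Logistic Regression Can Select Every Wrong Group

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how far the guarantees of Lozano, Świrszcz and Abe for Logistic Group Orthogonal Matching Pursuit (Logit-GOMP) can be improved on orthonormal designs, where least squares pursuit makes no mistakes on noiseless data. We take the full factorial design with $s$ factors of $q$ levels, one group per main effect or interaction, and noiseless data from a logistic model with main effects only. For $q\ge Cs^6$, we construct a model on which Logit-GOMP selects all $2^s-s-1$ wrong groups before any correct one. For every fixed $q\ge3$, effects of constant size can force exponentially many such mistakes. With interactions of bounded order, our construction shows that the known $1/\epsilon$ iteration bound is tight up to a logarithmic factor. The selection failures persist, for suitable parameters, when each score is divided by the group size to a power $\alpha<1/2$. This exponent is sharp. For $\alpha\ge1/2$, or for $q=2$, we prove that on this design every main effects model is fitted exactly from noiseless data within $O(q^2s^5\log^2q)$ iterations, however large its coefficients are.

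## 1 Introduction

Categorical predictors are a standard reason to select variables in groups. Each main effect and each interaction is encoded by several columns, which should enter the model together. The most favorable setting for this task is a balanced factorial experiment, in which the columns of different effects are exactly orthogonal.

Greedy methods are well understood for linear regression. Tropp [16] gave an exact recovery condition for Orthogonal Matching Pursuit (OMP), and a group version appears in [10]. Both hold on every orthonormal design, so bad examples for least squares, such as those of [5], need correlated columns.

Lozano, Świrszcz and Abe [11] carried the group method over to logistic regression and tested it on factors and their interactions. They proved an iteration bound of order $1/\epsilon$ for excess risk $\epsilon$, and one of order $\rho^{-1}\log(1/\epsilon)$ under restricted strong convexity with constant $\rho$. They also proposed a nonlinear recovery condition, stated in terms of an orthant determined by the response. Later guarantees depend on the restricted condition number of the loss [2, 7], or on the size of the coefficients and of the design entries [1]. These quantities can be very large even for an orthonormal design. It is thus natural to ask whether they are needed there. The lower bounds of [14] do not settle this, since they concern problems with no sparse accurate solution.

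We show that orthogonality gives no protection in the logistic case. On a noiseless factorial design with enough levels, Logit-GOMP can make the largest possible number of mistakes, and make them all first (Theorem 1). Three levels already allow exponentially many mistakes, and we locate the effect size at which they begin in a family of rare event models (Theorem 2). Hence no recovery condition on the Gram matrix that admits the identity can be valid, and the $1/\epsilon$ bound is nearly tight (Corollary 1). We know of no earlier lower bounds for greedy logistic selection on orthonormal designs.

We also determine which normalizations remove the exponential behavior. Weighting by the square root of the group size is customary for the Group Lasso [12, 17], and Skianis et al. [15] adopted it for logistic pursuit on empirical grounds. On the noiseless factorial design, this is the smallest power that gives a polynomial iteration bound for all main effects models (Theorem 3).

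## 2 Group Orthogonal Matching Pursuit on Factorial Designs

### 2.1 Model Formulation

Consider $s$ factors with levels in $[q]=\{1,\dots,q\}$, and observe each cell $z\in[q]^s$ the same number of times. Let $\mathbb E$ be the average over cells, $\mathbb E_j$ the average over $z_j$, and $\|h\|^2=\mathbb Eh^2$. The operators
$$P_S=\prod_{j\in S}(\mathrm{Id}-\mathbb E_j)\prod_{j\notin S}\mathbb E_j,\qquad S\subseteq[s],$$
project onto the mutually orthogonal ANOVA spaces $V_S$, of dimension $(q-1)^{|S|}$.

Given a maximal order $D$, the design matrix $\mathbf X$ has one group for each $S$ with $|S|\le D$, whose columns form an orthonormal basis of $V_S$. Thus $\mathbf X^T\mathbf X$ is the identity. The group $\emptyset$ is the intercept, the groups $\{j\}$ are the *main effects*, and the others are the *interactions*.

The true linear predictor is always additive:
$$\eta(z)=\beta_0+\sum_{j=1}^s\beta_j(z_j),\qquad f=\sigma(\eta),\qquad \sigma(t)=\frac1{1+e^{-t}}.$$
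Every interaction is therefore a wrong group. The data are *noiseless*, meaning that the risk being minimized is
$$Q(h)=\mathbb E\big[\log(1+e^h)-fh\big].$$
This is the population risk. For rational $f$, it is also the empirical risk of a binary data set with a fraction $f(z)$ of ones in each cell $z$. Since $0<f<1$, the function $Q$ has a unique minimizer on every subspace. Moreover $Q(h)-Q(\eta)=\mathbb E\,\mathrm{KL}(f\|\sigma(h))$, where KL is the divergence between Bernoulli laws.

### 2.2 Logit-GOMP

The procedure is given in Figure 1. The choice $\alpha=0$ is the algorithm of [11], with forced intercept and stopping precision zero. Ties are broken arbitrarily.

> **Initialization:** $\mathcal A=\emptyset$.
> **Repeat:**
> 1. Let $\hat\eta$ minimize $Q$ over $V_\emptyset+\sum_{S\in\mathcal A}V_S$. Put $g=\sigma(\hat\eta)$ and $r=f-g$.
> 2. Compute $\mathrm{sc}(S)=\|P_Sr\|/(q-1)^{\alpha|S|}$ for $1\le|S|\le D$.
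> 3. If all scores vanish, **stop**. Otherwise add a group of maximal score to $\mathcal A$.

Figure 1: Method *Logit-GOMP* with normalization exponent $\alpha\ge0$.

We call $\hat\eta$ the *fit on* $\mathcal A$. Its normal equations give $\mathbb Er=0$, $\mathbb E[r\hat\eta]=0$, and $P_Sr=0$ for $S\in\mathcal A$. The algorithm stops exactly when $\hat\eta=\eta$. By convexity, for every function $h$,
$$Q(\hat\eta)\le Q(h)+\mathbb E[rh].\tag{1}$$

## 3 Theoretical Analysis

### 3.1 Variable Selection Accuracy

Our examples treat level 1 as a consensus level. Let $x_j=\mathbf 1\{z_j=1\}$ and let $T=\{j:x_j=1\}$ be the set of matches. Each match will multiply the odds by $L=e^b>1$, so all $s$ main effects are correct groups. Write
$$\theta=1/q,\qquad \nu=\sqrt{q-1},\qquad \kappa=(q-1)^\alpha.$$
The proofs follow the two statements.

**Theorem 1.** *There is an absolute integer constant $K$ with the following property. Let $0\le\alpha<1/2$, $2\le D\le s$ and $q^{1/2-\alpha}\ge K^2sD^2$. Put*
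$$L=\lceil KDq^{1/2+\alpha}\rceil,\qquad \eta=(|T|-D)\log L.$$
*Then the first $N=\sum_{d=2}^D\binom sd$ iterations of Logit-GOMP select precisely the $N$ wrong groups.*

For $\alpha=0$ and $D=s$, the hypothesis reads $q\ge K^4s^6$, and $N=2^s-s-1$. The next result keeps both the number of levels and the effect size fixed.

**Theorem 2.** *Let $q\ge3$, $0\le\alpha<1/2$ and $D=s$. Let $\eta=-b_0-(s-|T|)\log L$ with $b_0\ge0$, and define*
$$L_*=\frac{\nu(1+\kappa\nu)}{\nu-\kappa}.$$

*(a) If $L>L_*$, there is $c=c(q,\alpha,L)>0$ such that, for all $s$ and $b_0$, Logit-GOMP selects at least*
$$\frac{2^{cs}}{16\nu}-s-1$$
*wrong groups before its first correct one. For fixed $\alpha$ and $q\to\infty$, a suitable $L=L(q,\alpha)$ gives $c=1-O(q^{-(1-2\alpha)/4})$.*

*(b) If $1<L<L_*$, then for every $s$ and all sufficiently large $b_0$, Logit-GOMP selects no wrong group.*

**Proofs of Theorem 1 and Theorem 2.** We begin with facts common to both. Permuting the levels $2,\dots,q$ of any factor preserves $Q$ and every $V_S$. By uniqueness, every fit depends on $z$ only through $T$. Put
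$$\phi_j=\frac{x_j-\theta}{\sqrt{\theta(1-\theta)}}\in\{\nu,-1/\nu\},\qquad \phi_S=\prod_{j\in S}\phi_j.$$
The $\phi_S\in V_S$ form an orthonormal basis of the functions of $T$. Hence
$$r=\sum_S\mathbb E[r\phi_S]\,\phi_S,\qquad \mathrm{sc}(S)=|\mathbb E[r\phi_S]|/\kappa^{|S|}.\tag{2}$$

Let $u=\hat\eta-\eta$. At any cell where $f\le1/2$,
$$f\cdot(|u|-1)_+\le4|r||u|,\qquad\text{and}\qquad |u|\le4|r|/f\ \text{ if }|r|\le f/2.\tag{3}$$
For the first inequality, $|(\log\sigma')'|\le1$ gives $|r|\ge f(1-f)(1-1/e)\ge f/4$ when $|u|\ge1$. For the second, write $u=\log(1-r/f)-\log(1+r/(1-f))$.

Theorem 1 is a consequence of the following lemma. In it, $o(1)$ denotes a quantity bounded by a function of $K$ alone that tends to zero as $K\to\infty$. We then fix $K$ sufficiently large.

**Lemma 1.** *In the setting of Theorem 1, consider the fit on any family $\mathcal A$ of interactions.*

*(i) We have $u(\emptyset)=o(b)$ and $u(\{j\})=-b+o(b)$ for every $j$.*

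*(ii) If some main effect has maximal score, then $\mathcal A$ contains all $N$ interactions.*

*Proof.* Put $\delta=L^{-D}$, $\Lambda=DL$ and $\omega=\kappa\nu$. The hypotheses give
$$s\theta\Lambda\le\frac2K,\quad \frac sL\le\frac1K,\quad s^2\theta\le\frac1K,\quad \frac{1+\omega}L\le\frac2{KD},\quad b\ge\log K.$$
We always have $f(T)\le\delta L^{|T|}$. For $|T|\le D$ we also have $\delta L^{|T|}/2\le f(T)\le1/2$. Each set $T$ has probability at least $\theta^{|T|}/2$.

The function $u$ is a multilinear polynomial in $x$ of degree at most $D$. Its coefficient of $\prod_{j\in T}x_j$, and its coefficient of $\prod_{j\in S}(x_j-\theta)$ in the centered basis, are respectively
$$a_T=\sum_{W\subseteq T}(-1)^{|T\setminus W|}u(W),\qquad u_S=\sum_{T\supseteq S,\ |T|\le D}\theta^{|T\setminus S|}a_T.\tag{4}$$
Since $\hat\eta$ has no main effects, $u_{\{j\}}=-b$.

(i) As $r$ and $u$ have opposite signs, the normal equations give
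$$\mathbb E|r||u|=\mathbb E[r\eta]=b\sum_j\mathbb E[rx_j]\le b\sum_j\mathbb E[fx_j]\le bs\theta\delta L(1+\theta L)^s\le2bs\theta\delta L.$$
With $d(W)=(|u(W)|-1)_+$, the first part of (3) yields
$$\sum_{|W|\le D}(\theta L)^{|W|}d(W)\le32\,bs\theta L.$$
In particular,
$$d(\emptyset)=o(b),\qquad \sum_id(\{i\})\le32bs,\qquad \sum_{2\le|W|\le D}\theta^{|W|-1}d(W)\le\frac{32bs}L=o(b).\tag{5}$$
Thus $u(\emptyset)=o(b)$. Next, (4) gives
$$|a_{\{j\}}+b|\le\sum_{T\ni j,\ 2\le|T|\le D}\theta^{|T|-1}\Big(2^{|T|}+\sum_{W\subseteq T}d(W)\Big).$$
The terms $2^{|T|}$ contribute $O(s\theta)$. The coefficient of $d(W)$ is at most $2s\theta$ if $|W|\le1$, and at most $2\theta^{|W|-1}$ otherwise. By (5) and $s^2\theta\le1/K$, the total is $o(b)$. Since $u(\{j\})=a_{\{j\}}+u(\emptyset)$, part (i) follows.

(ii) Let $\{j\}$ have the maximal score $M$. Define
$$\bar r(T)=\mathbb E[r\mid x_i=1\text{ for all }i\in T]=\sum_{S\subseteq T}\mathbb E[r\phi_S]\,\nu^{|S|}.$$
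By (2), $|\bar r(T)|\le M(1+\omega)^{|T|}$ for $|T|\le D$, and $|\bar r(\{j\})|=M\omega$. Put
$$\chi(t)=2M(1+\omega)^t+\Lambda^{t-D-1},$$
so that $\chi(t+1)\le\Lambda\chi(t)$.

We show by downward induction that $|r(T)|\le\chi(|T|)$ for all $T$. For $|T|>D$ this holds because $|r|\le1$. If $|T|\le D$ and it holds for all strict supersets of $T$, then
$$\big|\bar r(T)-(1-\theta)^{s-|T|}r(T)\big|\le\big((1+\theta\Lambda)^s-1\big)\chi(|T|)=o(\chi(|T|)).\tag{6}$$
As $|\bar r(T)|\le\chi(|T|)/2$ and $(1-\theta)^{s-|T|}=1-o(1)$, the induction goes through.

By (i), $g(\{j\})<f(\{j\})$, so $|r(\{j\})|\le\delta L$. Applying (6) to $\{j\}$ gives $M\omega\le\delta L+o(M\omega+\delta)$, and hence $M\omega\le2\delta L$. For $2\le|W|=i\le D$, it follows that
$$\frac{|r(W)|}{f(W)}\le\frac{2\chi(i)}{\delta L^i}\le16\Big(\frac2{KD}\Big)^{i-1}+\frac2\Lambda D^{i-D}=o(1).$$
The second part of (3) now applies. If $2\le|T|=t\le D$, then using $\binom ti\le tD^{i-1}$ we get
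$$\sum_{W\subseteq T,\ |W|\ge2}|u(W)|\le64t\sum_{i\ge2}\Big(\frac2K\Big)^{i-1}+\frac8\Lambda\Big(1+\frac1D\Big)^t=o(t).$$
Together with (i) and (4), this gives $a_T=(-1)^t\,tb\,(1+o(1))$. For every interaction $S$, therefore,
$$|u_S|\ge b-2Db\big((1+\theta)^s-1\big)>0.$$
So $P_S\hat\eta=P_Su\ne0$, which forces $S\in\mathcal A$. □

Suppose that only interactions have been selected so far, and that some interaction is missing. By Lemma 1(ii), an interaction has a strictly larger score than every main effect. The algorithm therefore continues and selects a new interaction. This proves Theorem 1. □

For Theorem 2 we use an uncertainty principle in the spirit of [6]. Estimates of this kind for sparse functions are central to population recovery [4, 9]. We prove the version we need.

**Lemma 2.** *Let $(h_S)_{S\subseteq[s]}$ have exactly $n_0\ge1$ nonzero entries, and put $\hat h(Y)=\sum_S(-1)^{|S\cap Y|}h_S$. Let $0<\gamma<1$ and $a=2/(1+\gamma)$. Then some $Y\subseteq[s]$ satisfies*
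$$n_0\ge a^{|Y|}\qquad\text{and}\qquad \gamma^{|Y|}|\hat h(Y)|\ge(a\gamma)^s\max_S|h_S|.$$

*Proof.* Let $Y$ maximize $\gamma^{|Y|}|\hat h(Y)|$, and call the maximum $H>0$. For $W\subseteq J\subseteq[s]$, Fourier inversion gives
$$\Big|\sum_{S:\,S\cap J=W}h_S\Big|\le2^{-|J|}\sum_{Y'\subseteq J}|\hat h(Y')|\le H(a\gamma)^{-|J|}.$$
Taking $J=[s]$ proves the second claim. Now take $J=Y$. The number $\hat h(Y)$ is a signed sum of the sums on the left, and at most $n_0$ of these are nonzero. Hence $H\gamma^{-|Y|}\le n_0H(a\gamma)^{-|Y|}$, which is the first claim. □

*Proof of Theorem 2(a).* Define
$$\gamma=\frac{(1+\kappa\nu)(1+\nu^2/L)}q,\qquad \lambda=L\,\frac{1+\kappa/\nu}{1+\kappa\nu},\qquad a=\frac2{1+\gamma},\qquad A=\gamma(1+2\lambda).$$
The condition $L>L_*$ is equivalent to $\gamma<1$. Also $\gamma\lambda=(L+\nu^2)(1+\kappa/\nu)/q>1$. Thus $\lambda>1$ and $1<a<2<A$.

Consider a fit on $k$ interactions at which some main effect has maximal score. Since $\mathbb E|r|\le\mathbb Ef+\mathbb Eg=2\mathbb Ef$, we have $|\mathbb E[r\phi_S]|\le2\nu\kappa^{|S|}\mathbb Ef$ for all $S$. By (2),
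$$|r|\le2\nu\,\mathbb Ef\prod_j(1+\kappa|\phi_j|).$$
Let $Z=[s]\setminus T$. Then $f\le1/2$, and $f$ lies between $e^{-b_0}L^{-|Z|}/2$ and $e^{-b_0}L^{-|Z|}$. In particular $\mathbb Ef\le e^{-b_0}((1+\nu^2/L)/q)^s$, and so
$$|r|/f\le4\nu\gamma^s\lambda^{|Z|}.\tag{7}$$

Put $\psi_j=\phi_j/\nu$, which equals $1$ at a match and $-1/(q-1)$ otherwise. Write $u=\sum_Sh_S\prod_{j\in S}\psi_j$. This expansion has $n_0\le k+s+1$ nonzero coefficients, and $h_{\{j\}}=-(1-\theta)\log L$. As $L_*\ge\nu(\nu+1)/(\nu-1)>5$, we have $|h_{\{j\}}|\ge1$.

Take $Y$ from Lemma 2 and put $t=|Y|$. We claim that
$$A^t\ge a^s/(16\nu).\tag{8}$$

Suppose first that $4\nu\gamma^s\lambda^t\le1/2$. The number $\hat h(Y)$ is the value of the polynomial $u$ when $\psi_j=-1$ on $Y$ and $\psi_j=1$ elsewhere. Linear extrapolation in each coordinate of $Y$ gives
$$\hat h(Y)=\sum_{Z\subseteq Y}(2-2\theta)^{|Z|}(2\theta-1)^{|Y\setminus Z|}\,u([s]\setminus Z).$$
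By (3) and (7), $|\hat h(Y)|\le16\nu\gamma^s(1+2\lambda)^t$. Comparing with Lemma 2 gives (8).

In the remaining case, $A^t\ge(2\gamma\lambda)^t>2^t\gamma^{t-s}/(8\nu)$. This implies (8), because $a\le\min(2,1/\gamma)$.

Since $0<\log a/\log A<1$, we conclude that
$$k+s+1\ge a^t=(A^t)^{\log a/\log A}\ge\frac{2^{cs}}{16\nu},\qquad c=\frac{(\log_2a)^2}{\log_2A}.$$
Finally, put $\xi=\sqrt{\kappa/\nu}=(q-1)^{-(1-2\alpha)/4}$ and $L=\lceil q\xi\rceil$. As $q\to\infty$, we have $\gamma=O(\xi)$ and $\gamma\lambda=1+O(\xi)$. Hence $c=1-O(\xi)$. □

*Proof of Theorem 2(b).* Let $F=L^{-(s-|T|)}$. As $b_0\to\infty$, the convex functions $h\mapsto e^{b_0}\big(Q(h-b_0)-b_0\mathbb Ef\big)$ converge locally uniformly to $\mathbb E[e^h-Fh]$. The limit is strictly convex and coercive, so the minimizers on any subspace converge.

Consider the fit on the main effects in a set $U\ne[s]$. Since $F$ is a product, $\log\mathbb E[F\mid z_U]$ is additive, and it solves the limiting normal equations. Thus $e^{b_0}r\to F-\mathbb E[F\mid z_U]$. The limit of $e^{b_0}\mathrm{sc}(S)$ is zero for $S\subseteq U$, and otherwise equals
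$$\mathbb EF\cdot(\mu/\kappa)^{|S|},\qquad \mu=\frac{\nu(L-1)}{L+\nu^2}.$$
The condition $1<L<L_*$ is equivalent to $0<\mu<\kappa$. So for large $b_0$, and for each of the finitely many $U$, the next selection is a main effect. □

### 3.2 Prediction Accuracy

In this section $\alpha=0$. Let $\epsilon_k=Q(\hat\eta)-Q(\eta)$ after $k$ iterations, and let $B=\sum_j\|P_{\{j\}}\eta\|$. The argument behind Theorem 1 of [11], which follows [14], takes a sharper form on our design:
$$\epsilon_k\le B^2/(2k).\tag{9}$$
Indeed, (1) gives $\epsilon_k\le B\max_S\|P_Sr\|$. Since $\sigma'\le1/4$, adding $4P_Sr$ to $\hat\eta$ lowers $Q$ by at least $2\|P_Sr\|^2$. Thus $\epsilon_{k+1}\le\epsilon_k-2\epsilon_k^2/B^2$, and (9) follows.

**Corollary 1.** *Take $\alpha=0$ and $q=K^4s^2D^4$ in Theorem 1.*

*(a) For fixed $D\ge2$ and all $s>D$, we have $N=\Theta(s^D)$, $B=\Theta(\log s)$ and*
$$\epsilon_N\ge\frac{c_DB^2}{N\log N},$$
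*where $c_D>0$ and the implied constants depend only on $D$.*

*(b) For $D=s$, we have $\|\eta\|_\infty=O(s\log s)$, and $\epsilon_N\ge e^{-O(s\log s)}$ at $N=2^s-s-1$.*

*Proof.* By Theorem 1, Lemma 1(i) applies after $N$ iterations. At $T=\{j\}$ it gives
$$\mathrm{KL}(f\|g)\ge\log(1-f)+f|u|\ge f(|u|-2)\ge fb/2.$$
Summing over $j$ yields $\epsilon_N\ge s\theta bL^{1-D}/8$. Both parts follow on substituting $L=K^3sD^3$ and $B=sb\sqrt{\theta(1-\theta)}$. □

Part (a) matches (9) up to a factor of order $\log N$, although the design is orthonormal and an exact solution with $s$ groups exists. As $D$ is arbitrary, it excludes every iteration bound of the form $\mathrm{poly}(s,B)\,\epsilon^{-\zeta}$ with $\zeta<1$.

Part (b) excludes every bound polynomial in $s$, $q$, $\|\eta\|_\infty$ and $\log(1/\epsilon)$. In particular, the constant $\rho$ in Theorem 2 of [11] cannot be replaced by an eigenvalue of the Gram matrix, even at a cost polynomial in these quantities.

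### 3.3 Normalized Scores

We now show that the restrictions $\alpha<1/2$ and $q\ge3$ are necessary. When $q=2$ all groups have size one, so every value of $\alpha$ gives the same algorithm.

**Theorem 3.** *Let $q\ge2$, $\alpha\ge1/2$ and $1\le D\le s$, and let $\eta$ be any additive function. Then Logit-GOMP selects an interaction $S$ only after it has selected $\{j\}$ for every $j\in S$. It stops with $\hat\eta=\eta$ within $O(q^2s^5\log^2q)$ iterations, where the implied constant is absolute.*

The first assertion rests on the next lemma. For $q=2$, it is a familiar property of the Fourier coefficients of monotone functions [13].

**Lemma 3.** *Let $j\in S$ and $|S|\ge2$. If $\beta_j$ is constant, then $P_Sf=0$. Otherwise $\|P_Sf\|^2<(q-1)^{|S|-1}\|P_{\{j\}}f\|^2$.*

*Proof.* The constant case is immediate. Otherwise, let $y,y'$ be independent uniform settings of the factors other than $j$. Let $C(y,y')$ be the covariance of $f(z_j,y)$ and $f(z_j,y')$ over $z_j$. Both are strictly increasing functions of $\beta_j(z_j)$, so $C>0$. The kernel of $\mathrm{Id}-\mathbb E_i$ is $q\mathbf 1\{y_i=y_i'\}-1$, and therefore
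$$\|P_Sf\|^2=\mathbb E\Big[C(y,y')\prod_{i\in S\setminus\{j\}}\big(q\mathbf 1\{y_i=y_i'\}-1\big)\Big],\qquad \|P_{\{j\}}f\|^2=\mathbb E\,C(y,y').$$
The product is at most $(q-1)^{|S|-1}$, and it is negative with positive probability. □

Let $U$ be the set of factors whose main effects have been selected. Assume inductively that all selected groups are subsets of $U$. Then $g$ depends only on $z_U$, so $P_Sr=P_Sf$ for $S\not\subseteq U$. By Lemma 3, an interaction containing some $j\notin U$ has score zero or a score strictly below that of $\{j\}$. It is not selected, which proves the first assertion.

For the second assertion, we bound the number of iterations spent at a fixed $U$. Absorbing constants into $\beta_0$, assume that $\max\beta_i=-\min\beta_i=w_i$. Let $\mathrm{osc}_if$ be the range of $f$ as $z_i$ varies, and put $I_i=\mathbb E\,\mathrm{osc}_if$. The extreme levels of $z_i$ do not depend on the other factors, so $I_i$ is also the range of $P_{\{i\}}f$. Define
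$$w=\max_{i\notin U}w_i,\qquad v=\min(w,1),\qquad I=\max_{i\notin U}I_i,\qquad m=\log\big((s+8)q^s\big)>2.$$
If $U=[s]$ or $w=0$, the algorithm has stopped, so assume $w>0$. Finally, let
$$\bar f=\mathbb E[f\mid z_U],\qquad \Pi=\mathbb E[\bar f(1-\bar f)],\qquad \mathcal E=\mathbb E\,\mathrm{KL}(\bar f\|g).$$
Thus $\mathcal E$ is $Q(\hat\eta)$ minus the minimum of $Q$ over all functions of $z_U$.

**Lemma 4.** *We have $\Pi\le2I/v+sI/4$ and $\mathcal E\le10\,smvI$.*

*Proof.* Fix $j\notin U$ with $w_j=w$. Since $|(\log\sigma')'|\le1$, we have $\mathrm{osc}_jf\ge f(1-f)(1-e^{-w})\ge f(1-f)v/2$. By the ANOVA decomposition,
$$\|f-\bar f\|^2\le\sum_{i\notin U}\|f-\mathbb E_if\|^2\le\frac14\sum_{i\notin U}\mathbb E(\mathrm{osc}_if)^2\le\frac{sI}4.$$
The first claim follows from $\Pi=\mathbb E[f(1-f)]+\|f-\bar f\|^2$.

For the second claim, note that $\mathbb E[r\beta_i]=0$ for $i\in U$. For $i\notin U$, we have $\mathbb E[r\beta_i]=\mathbb E[\beta_iP_{\{i\}}f]\le wI$. We distinguish three cases.

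*Case 1: $w\le m$.* By (1) with $h=\eta$, we get $\mathcal E\le Q(\hat\eta)-Q(\eta)\le swI\le smvI$.

*Case 2: $w>m$ and $I\ge e^{-m}$.* Put $\eta'=\eta-\beta_j$, $a=|\eta'|$ and $\lambda=m/w$. The label opposite to the sign of $\eta'$ has probability at most $\sigma(w-a)$. Hence
$$Q(\lambda\eta')\le\mathbb E\big[e^{-\lambda a}+\lambda a\,\sigma(w-a)\big].$$
Since $w>2$, we have $I_j=\mathbb E[\sigma(w-a)-\sigma(-w-a)]\ge\frac12\mathbb E\sigma(w-a)$. Splitting according to whether $a\le w$ gives
$$e^{-\lambda a}\le2\sigma(w-a)+e^{-m}.$$
Splitting according to whether $a\le2w$ gives
$$\lambda a\,\sigma(w-a)\le2m\,\sigma(w-a)+2me^{-w}.$$
So $Q(\lambda\eta')\le(5+6m)I$. As $Q\ge0$, inequality (1) yields
$$\mathcal E\le Q(\hat\eta)\le(5+6m)I+\lambda swI\le10smI.$$

*Case 3: $w>m$ and $I<e^{-m}$.* The first claim gives $\Pi\le(s+8)I/4<q^{-s}/4$. Put
$$\eta_U=\beta_0+\sum_{i\in U}\beta_i,\quad a=|\eta_U|,\quad a_0=\min a,\quad W=\sum_{i\notin U}w_i,\quad \pi=\min(\bar f,1-\bar f).$$
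For each $z_U$, the function $\eta$ attains both values $\eta_U\pm W$. A setting of $z_U$ with $a=a_0$ therefore shows that
$$2\Pi\ge\mathbb E\pi\ge q^{-s}\sigma(W-a_0).$$
It follows that $a_0>W$ and $e^{W-a_0}\le4q^s\Pi\le e^m\Pi$. In particular, $\eta$ always has the sign of $\eta_U$, and $\pi\le e^{W-a}$ is the probability of the opposite label.

Let $\lambda=1-(W-m)/a_0\in(0,1)$. The predictor $\lambda\eta_U$ lies in the fitted subspace, and it assigns probability $\pi'=\sigma(-\lambda a)$ to the opposite label. We have
$$\pi'\le e^{W-a_0-m}\le\Pi,\qquad \pi/\pi'\le2e^{W-(1-\lambda)a}\le e^{m+1}.$$
Since $\mathrm{KL}(\pi\|\pi')\le\pi\log(\pi/\pi')+2\pi'$ for $\pi'\le1/2$, we obtain
$$\mathcal E\le\mathbb E\,\mathrm{KL}(\pi\|\pi')\le(2m+4)\Pi\le(s+8)mI\le10smI.\qquad\square$$

*Proof of Theorem 3, concluded.* We use a step size adapted to the local curvature, as in [1, 3]. Let $S$ be the next selected group, and put $h=P_Sr/\|P_Sr\|_\infty$. The kernel of $P_S$ has constant diagonal $(q-1)^{|S|}$, so $\|P_Sr\|_\infty\le(q-1)^{|S|/2}\|P_Sr\|$.

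Choose $i\notin U$ with $I_i=I$. Since $\mathrm{sc}(S)\ge\mathrm{sc}(\{i\})$ and $\alpha\ge1/2$,
$$\mathbb E[rh]\ge\frac{\|P_Sr\|}{(q-1)^{|S|/2}}\ge\frac{\|P_{\{i\}}f\|}{\sqrt{q-1}}\ge\frac I{2q}=:\tau.$$

The map $(y_1,y_2)\mapsto y_1y_2$ is 1-Lipschitz on the unit disc. Hence the standard Hellinger bound gives
$$\Big(\sqrt{g(1-g)}-\sqrt{\bar f(1-\bar f)}\Big)^2\le\big(\sqrt g-\sqrt{\bar f}\,\big)^2+\big(\sqrt{1-g}-\sqrt{1-\bar f}\,\big)^2\le\mathrm{KL}(\bar f\|g).$$
By Lemma 4,
$$\mathbb E[g(1-g)]\le2\Pi+2\mathcal E\le23\,smI/v=:\Gamma.$$
For $0\le t\le1$ we have $\sigma'(\hat\eta+th)\le3g(1-g)$, and so
$$Q(\hat\eta+th)\le Q(\hat\eta)-t\tau+\tfrac32t^2\Gamma.$$
Taking $t=\tau/(3\Gamma)\le1$, the iteration lowers $Q$ by at least
$$\frac{\tau^2}{6\Gamma}=\frac{vI}{552\,q^2sm}.$$
While $U$ is unchanged, $\mathcal E$ drops by the same amount and stays in $[0,10smvI]$. At most $5520\,q^2s^2m^2$ interactions are therefore selected before the next main effect. There are at most $s$ main effects, and $m=O(s\log q)$. □

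## 4 Examples

**Sequence motifs.** For the four-letter DNA alphabet and $\alpha=0$, the threshold of Theorem 2 is $L_*=3+2\sqrt3\approx6.46$. Suppose that each base agreeing with a consensus sequence multiplies the odds by 7, and that the consensus itself has odds at most one. With all interactions as candidates, the number of wrong groups selected first is then exponential in the sequence length. The exponent that our proof gives so close to the threshold is small.

**Groups of size one.** Keep the same rows, but use only the columns $\phi_S$, each as its own group. This is the orthonormal design of standardized products of binary features with prevalence $1/q$. By (2), ungrouped logistic OMP follows the same path as Figure 1 with $\alpha=0$. Theorems 1 and 2 and Corollary 1 thus apply to it, and no weighting by group size changes its behavior. The failure is therefore not caused by large groups accumulating noise.

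**Sampled responses.** The proofs of Theorems 1 and 2(a) establish strict inequalities between scores for finitely many families $\mathcal A$. Fits and scores are continuous in the cell frequencies. For independent Bernoulli responses, both lower bounds therefore hold with probability tending to one as the number of replicates per cell grows.

**Mistakes after normalization.** Theorem 3 cannot be strengthened to say that no wrong group is selected. The reason is the non-collapsibility of logistic regression [8]. Take $q=2$ and $D\ge2$, code the factors as $y_j=\pm1$, and let
$$\eta=t+y_1+y_2+(s-2)^{-1/2}\sum_{j\ge3}y_j.$$
For large $s$, factors 1 and 2 are selected first, and the other main effects have scores $O(s^{-1/2})$. The log-odds given $(y_1,y_2)$ tend to $\varphi(t+y_1+y_2)$, where $\sigma(\varphi(t))$ is the mean of $\sigma(t+G)$ for a standard normal $G$.

Jensen's inequality gives $\varphi'<1$, while $\varphi(t+2)-\varphi(t)\to2$ as $t\to-\infty$. This increment is therefore not 2-periodic, so for some $t$ the limiting log-odds are not additive. The score of $\{1,2\}$ then stays bounded away from zero, and this wrong group is selected third.

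## 5 Concluding Remarks and Perspectives

On noiseless factorial designs, the logistic link alone can take group pursuit from no mistakes to every possible mistake. For main effects models with $q\ge3$, the worst-case number of iterations changes from exponential to polynomial in $s$ exactly at $\alpha=1/2$. Our exponential examples involve rare events, and the excess risk is exponentially small by the end of the long run of mistakes. By (9), this is unavoidable when the coefficients are of moderate size.

Several questions remain open. We have not optimized the polynomial in Theorem 3, and we do not know its true order even for $q=2$. The least number of levels that permits the conclusion of Theorem 1 is also unknown. Finally, it would be useful to extend Theorem 3 to sampled responses and to true models that contain interactions.

## References

[1] AXIOTIS, K., SVIRIDENKO, M., *Gradient descent converges linearly for logistic regression on separable data*, ICML, 2023.

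[2] AXIOTIS, K., YASUDA, T., *Performance of $\ell_1$ regularization for sparse convex optimization*, arXiv:2307.07405, 2023.

[3] BACH, F., *Self-concordant analysis for logistic regression*, Electron. J. Statist., **4**, 384–414, 2010.

[4] DE, A., SAKS, M., TANG, S., *Noisy population recovery in polynomial time*, FOCS, 2016.

[5] DEVORE, R. A., TEMLYAKOV, V. N., *Some remarks on greedy algorithms*, Adv. Comput. Math., **5**, 173–187, 1996.

[6] DONOHO, D. L., STARK, P. B., *Uncertainty principles and signal recovery*, SIAM J. Appl. Math., **49**, 906–931, 1989.

[7] ELENBERG, E. R., KHANNA, R., DIMAKIS, A. G., NEGAHBAN, S., *Restricted strong convexity implies weak submodularity*, Ann. Statist., **46**, 2018.

[8] GAIL, M. H., WIEAND, S., PIANTADOSI, S., *Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates*, Biometrika, **71**, 431–444, 1984.

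[9] LOVETT, S., ZHANG, J., *Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions*, STOC, 2015.

[10] LOZANO, A. C., ŚWIRSZCZ, G., ABE, N., *Grouped orthogonal matching pursuit for variable selection and prediction*, NIPS, 2009.

[11] LOZANO, A. C., ŚWIRSZCZ, G., ABE, N., *Group orthogonal matching pursuit for logistic regression*, AISTATS, PMLR **15**, 452–460, 2011.

[12] MEIER, L., VAN DE GEER, S., BÜHLMANN, P., *The group lasso for logistic regression*, J. R. Statist. Soc. B, **70**, 53–71, 2008.

[13] O'DONNELL, R., *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[14] SHALEV-SHWARTZ, S., SREBRO, N., ZHANG, T., *Trading accuracy for sparsity in optimization problems with sparsity constraints*, SIAM J. Optim., **20**, 2807–2832, 2010.

[15] SKIANIS, K., TZIORTZIOTIS, N., VAZIRGIANNIS, M., *Orthogonal matching pursuit for text classification*, arXiv:1807.04715, 2018.

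[16] TROPP, J. A., *Greed is good: algorithmic results for sparse approximation*, IEEE Trans. Inform. Theory, **50**, 2231–2242, 2004.

[17] YUAN, M., LIN, Y., *Model selection and estimation in regression with grouped variables*, J. R. Statist. Soc. B, **68**, 49–67, 2006.
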